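# Closed-Form Penalties for VB Factorizations in Underdetermined Sparse and Low-Rank Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational Bayesian (VB) methods for sparse and low-rank estimation are usually built on either Gaussian scale mixtures (VB-GSM) or bilinear Gaussian priors (VB-BG). Each amounts to least squares with an implicit penalty, but the VB-BG penalty has been available only for fully observed matrices and in a few limiting cases. We compute both penalties to leading order for underdetermined, correlated Gaussian designs, uniformly over signals and noise levels of polynomial size. A single formula in the singular values and two scalars covers VB-GSM and VB-BG, with or without row-wise factorization. It shows that VB-GSM coincides asymptotically with VB-BG when one factor is split over rows and the other is not. For sparse vectors and square matrices, the methods differ only in whether they count the log-volume of the design zero, one or two times. At low noise, full-covariance VB-BG and VB-GSM then have the same landscape until correlations cross a sharp threshold. For sparse estimation with power-law designs, the critical exponent is $1/2$.

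## 1. INTRODUCTION

Choosing a VB factorization also chooses a regularizer, and it is seldom clear which one. We study this question for the observation model

$$\boldsymbol y=\sum_{i=1}^m\Phi_i\,\mathrm{vec}[X_i]+\boldsymbol e\equiv\mathcal A(X)+\boldsymbol e,\qquad \boldsymbol e\sim\mathcal N(\boldsymbol 0,\lambda I),\tag{1}$$

where $X_i\in\mathbb R^{p_i\times\rho_i}$ and $p_i\le\rho_i$. There are $D=\sum_ip_i\rho_i$ unknowns and $n\le D$ observations, and the design is $\Phi=[\Phi_1,\dots,\Phi_m]$. Scalar components give sparse estimation, while $m=1$ gives matrix recovery.

VB-GSM assigns each $X_i$ a Gaussian prior with a learned covariance (Bishop & Tipping, 2000; Xin & Wipf, 2015). VB-BG writes $X_i=A_iB_i^\top$ and approximates the posterior by $q(\{A_i\})q(\{B_i\})$ (Lim & Teh, 2007; Babacan et al., 2012). To save computation, each of these two factors is often split further over rows. Once the auxiliary variables are optimized, every variant solves

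$$\min_X\ \tfrac1\lambda\|\boldsymbol y-\mathcal A(X)\|_2^2+g(X)\tag{2}$$

for some design-dependent penalty $g$. Comparing the factorizations therefore means computing $g$.

Nakajima et al. (2013) solved VB-BG for a fully observed matrix. Wipf (2016) began the comparison in the underdetermined case. He showed that, for sparse estimation, VB-BG reduces to VB-GSM when the design is orthogonal or one covariance is diagonal. He also showed that VB-BG is sensitive to design correlations, and that its row-wise version tends to a log-determinant penalty at low noise. He found no general representation of VB-BG, and his analysis does not determine how much correlation is needed to separate the two methods.

Other work has addressed contraction rates under shrinkage priors (Alquier & Ridgway, 2020), Bayes-optimal factorization (Kabashima et al., 2016), naive mean-field linear regression (Qiu, 2023), and large-system sparse Bayesian learning (Xiao & Slock, 2026). To our knowledge, the underdetermined VB-BG penalty has remained unknown.

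We contribute the following:

- Section 2 treats arbitrary designs. It shows that the term coupling the two VB-BG covariances can be replaced by its fully observed counterpart, with an error controlled by a matrix version of coherence.
- Section 3 treats correlated Gaussian designs. It reduces VB-BG and its fixed points to the fully observed model plus two scalars, and gives all the penalties in closed form. Theorem 3.3 is the main result.
- Section 4 locates the correlation threshold at which VB-BG and VB-GSM separate.

Proofs are in the Appendix.

Throughout, $X$, $A$ and $B$ are block-diagonal matrices with blocks $X_i$, $A_i\in\mathbb R^{p_i\times p_i}$ and $B_i\in\mathbb R^{\rho_i\times p_i}$, so no rank information is assumed. The operator $\mathrm{vec}$ lists only entries inside the blocks. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms.

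## 2. CASE I: ARBITRARY DESIGNS

### 2.1. Gaussian Scale Mixture Factorization

With a non-informative hyperprior, VB-GSM is type-II maximum likelihood (Wipf, 2016, eq. 29). It has the form (2) with

$$g_{\rm GSM}(X)=\inf_{\Gamma_i\succ0}\ \sum_i\mathrm{tr}[X_i^\top\Gamma_i^{-1}X_i]+\log\Big|I+\tfrac1\lambda\sum_i\Phi_i(I\otimes\Gamma_i)\Phi_i^\top\Big|,\tag{3}$$

where the $\Gamma_i$ are prior covariances (cf. Wipf et al., 2011).

### 2.2. Bilinear Gaussian Factorization

The optimal VB-BG factors are Gaussian. Let $A,B$ be their means. Let $U,V$ be their independent centered fluctuations, with $\Sigma_A=\mathrm{Cov}(\mathrm{vec}[U])$ and $\Sigma_B=\mathrm{Cov}(\mathrm{vec}[V])$. Put $S=\mathrm E[U^\top U]$ and $T=\mathrm E[V^\top V]$. For diagonal prior precisions $\Omega_A,\Omega_B$, the VB cost is

$$\tfrac1\lambda\|\boldsymbol y-\mathcal A(AB^\top)\|_2^2+\mathrm{tr}[A\Omega_AA^\top]+\mathrm{tr}[B\Omega_BB^\top]+\mathcal C,\tag{4}$$

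where

$$\mathcal C=\tfrac1\lambda\mathrm E\big[\|\mathcal A(UB^\top)\|_2^2+\|\mathcal A(AV^\top)\|_2^2+\|\mathcal A(UV^\top)\|_2^2\big]+\mathrm{tr}[S\Omega_A+T\Omega_B]-\log|\Sigma_A|-\log|\Sigma_B|.\tag{5}$$

A factor is *full* if its covariance is unrestricted, and *row-wise* if its rows must be independent. We write $\min\mathcal C$ for the minimum over the permitted covariances. The penalty $g_{\rm BG}(X)$ is the infimum of (4), without its first term, subject to $AB^\top=X$.

The obstacle to computing $g_{\rm BG}$ is the third term of (5), which couples both covariances through the design. Let $\mathcal C^\circ$ denote (5) with $\mathrm E\|\mathcal A(UV^\top)\|_2^2$ replaced by $\mathrm E\|UV^\top\|_F^2=\mathrm{tr}[ST]$.

To measure the effect of this replacement, write $\mathcal A(X)_k=\langle F_k,X\rangle$ with $F_k$ block-diagonal. Let $E_1,\dots,E_D$ be the standard basis of such matrices, and let $\Lambda=\mathrm{diag}[\rho_iI_{p_i}]$. Define

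$$\Delta=(\Lambda^{-1/2}\otimes\Lambda^{-1/2})\Big(\sum_kF_k\otimes F_k-\sum_lE_l\otimes E_l\Big),\qquad\chi=\|\Delta\|.\tag{6}$$

For sparse estimation, $\chi=\max_{i,j}|(\Phi^\top\Phi-I)_{ij}|$, which is the usual coherence when columns have unit norm. For suitably scaled matrix completion, $\chi$ measures the spectral expansion of the sampling graph. In general it resembles the expansion parameter of a quantum expander (Hastings, 2007).

**Proposition 2.1.** *Let each factor be either full or row-wise. Suppose that $L\ge2$ bounds $D$, $1/\lambda$, and the spectral norms of $A,B,\Phi,\Omega_A^{\pm1},\Omega_B^{\pm1}$. Then every stationary point of $\mathcal C$ in $(\Sigma_A,\Sigma_B)$ is a global minimum, and*

$$|\min\mathcal C-\min\mathcal C^\circ|\le40\,\chi D\log L.$$

Thus the covariances alone never create local minima. The error bound grows only logarithmically as the noise shrinks or the prior flattens, which lets us reach both limits below. The proof uses geodesic convexity, as in operator scaling and covariance estimation (Gurvits, 2004; Wiesel, 2012; Allen-Zhu et al., 2018). Kwok et al. (2019) used spectral expansion to control related scaling problems.

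## 3. CASE II: CORRELATED GAUSSIAN DESIGNS

Now let $\Phi=\Psi Z$, where $Z\in\mathbb R^{n\times D}$ has iid $\mathcal N(0,1)$ entries and $\Psi$ is invertible. Let $\psi_1\ge\dots\ge\psi_n$ be the eigenvalues of $\Psi\Psi^\top$, normalized to sum to one. With $\rho=\max_i\rho_i$, set

$$\theta=\sum_k\psi_k\min(1,\rho\psi_k),\qquad\varepsilon=\big(\sqrt\theta+D^{-1/4}\big)\log^3D.\tag{7}$$

For sparse estimation, $1/\theta$ is the effective rank of $\Psi\Psi^\top$. For iid designs, $\theta\le\rho/n$. "With high probability" means with probability tending to one as $D\to\infty$, uniformly in $n$, $\Psi$ and the component sizes.

The design will enter only through its log-volume profile and the conjugate of that profile:

$$R_k=\log\big(k!\,e_k(\psi)\big),\qquad Q(w)=\max_{0\le k\le n}\,(R_k-k\log w).\tag{8}$$

Here $e_k$ is the $k$th elementary symmetric polynomial, so $e^{R_k}$ is the expected Gram determinant of $k$ columns of $\Phi$. By Newton's inequalities $R_k$ is concave in $k$. Since $R_0=R_1=0$, it follows that $R_k\le0$, and that $Q(w)=0$ for $w\ge1$. For iid designs, Stirling's formula gives $Q(w)=n(w-1-\log w)+O(\log n)$ on $(0,1]$.

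### 3.1. Reduction to Two Scalars

For $w_A,w_B\in(0,1]$, define

$$\mathcal C_w=\tfrac1\lambda\mathrm{tr}\big[w_ASB^\top B+w_BTA^\top A+ST\big]+\mathrm{tr}[S\Omega_A+T\Omega_B]-\log|\Sigma_A|-\log|\Sigma_B|.\tag{9}$$

At $w_A=w_B=1$ this is the fully observed cost. In every infimum over $w_A,w_B$ below, **the weight of a full factor ranges over $(0,1]$, while the weight of a row-wise factor is fixed at $1$.**

**Proposition 3.1.** *Fix $c\ge1$. With high probability,*

$$\Big|\min\mathcal C-\inf_{w_A,w_B}\big\{Q(w_A)+Q(w_B)+\min\mathcal C_w\big\}\Big|\le\varepsilon D\tag{10}$$

*simultaneously for all parameters such that $1/\lambda$ and the spectral norms of $A,B,\Omega_A^{\pm1},\Omega_B^{\pm1}$ are at most $D^c$.*

Because the bound is uniform, it applies to means fitted to the data and to precisions learned within this range. It also transfers to fixed points of the VB updates.

**Proposition 3.2.** *Suppose $\varepsilon\le1$. With high probability, the following holds for every $\boldsymbol y$ and every stationary point of (4) in the range of Proposition 3.1. Let $(w_A,w_B,\bar S,\bar T)$ come from a minimizer of the reduced problem in (10), and put*

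$$Y=\tfrac1\lambda\mathcal A^*\big(\boldsymbol y-\mathcal A(AB^\top)\big),\qquad N=D+\tfrac1\lambda\|\Phi\|^2\,\mathrm{tr}[\Lambda A\Omega_B^{-1}A^\top].$$

*Then the symmetric part of $\big[YB-A(w_B\bar T/\lambda+\Omega_A)\big]A^\top$ has nuclear norm $O(\sqrt{\varepsilon DN})$.*

Setting the bracket to zero gives the stationarity equation of the reduced model. So when $N=O(D)$ and $\varepsilon\to0$, every local minimum, however shallow, satisfies that equation up to $o(D)$ in this weighted sense.

**Non-Informative Limit:** Let $\Omega_A=\Omega_B=\alpha I$ with $\alpha$ small. Write $\sigma_{il}$ for the singular values of $X_i$, and define

$$H(X;w_A,w_B)=\sum_i\sum_{l=1}^{p_i}\inf_{\gamma>0}\Big[\frac{w_B\sigma_{il}^2}{\lambda\gamma}+p_i\log(1+w_A\gamma)+(\rho_i-p_i)\log(1+\gamma)\Big].\tag{11}$$

**Theorem 3.3.** *Fix $c\ge1$ and $c'\ge4c+4$, and let $\alpha=D^{-c'}$. With high probability, uniformly over $\|X\|\le D^c$ and $D^{-c}\le\lambda\le D^c$,*

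$$g_{\rm BG}(X)=K+\inf_{w_A,w_B}\big\{Q(w_A)+Q(w_B)+H(X;w_A,w_B)\big\}+O(\varepsilon D),\tag{12}$$

$$g_{\rm GSM}(X)=\inf_{0<w\le1}\big\{Q(w)+H(X;1,w)\big\}+O(\varepsilon D),\tag{13}$$

*where $K$ depends only on $\lambda$, $\alpha$ and the component sizes.*

Two consequences are immediate when $\varepsilon\to0$. If both factors are row-wise, VB-BG uses the fully observed penalty $H(X;1,1)$ no matter how few measurements there are. If $q(A)$ is row-wise and $q(B)$ is full, then (12) is (13) plus a constant. This identifies VB-GSM with a particular VB-BG factorization for every component shape, whereas Proposition 2.3 of Wipf (2016) covers scalars.

### 3.2. Sparse Vectors and Square Matrices

Suppose $p_i=\rho_i$ for all $i$. Let $z_1\ge\dots\ge z_D$ list the numbers $\sigma_{il}^2/p_i$, each repeated $p_i$ times. Define

$$h(z)=\inf_{\gamma>0}\{z/\gamma+\log(1+\gamma)\},$$

which is the familiar VB-GSM penalty for orthogonal designs. Its minimizer satisfies $z=\gamma^2/(1+\gamma)$, and so

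$$1-1/z\le zh'(z)=\tfrac{\gamma}{1+\gamma}<1,\qquad 1+\log z\le h(z)\le1+\log(1+z).\tag{14}$$

For $j\in\{0,1,2\}$, put

$$g_j(X)=\inf_{0<w\le1}\Big\{\max_{0\le k\le D}(jR_k-k\log w)+\sum_{l=1}^Dh(wz_l/\lambda)\Big\},\tag{15}$$

with the conventions $R_k=-\infty$ for $k>n$ and $0\cdot R_k=0$.

**Corollary 3.4.** *In the setting of Theorem 3.3, VB-BG with $j$ full factors has penalty $K+g_j+O(\varepsilon D)$, and VB-GSM has penalty $g_1+O(\varepsilon D)$. Moreover $g_2\le g_1\le g_0$.*

In other words, row-wise VB-BG ignores the log-volume of the design, VB-GSM counts it once, and full VB-BG counts it twice.

## 4. THE CORRELATION THRESHOLD

We retain square components and let the noise become small. Define

$$\Pi(X)=\inf_{\kappa>0}\Big\{n\log\kappa+\sum_{l=1}^Dh(z_l/\kappa)\Big\},$$

which involves neither $\lambda$ nor $\Psi$.

**Proposition 4.1.** *If $z_n>0$ and $j\in\{1,2\}$, then*

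$$0\le g_j(X)-\big[\Pi(X)+jR_n-n\log\lambda\big]\le\frac{n\lambda}{\psi_n^2z_n}.$$

At low noise, counting the design a second time therefore adds only a constant. Counting it zero times is very different. By (14), $g_0$ tends to $\sum_l\log z_l$ up to constants, which is the log-determinant penalty of Wipf (2016). That penalty diverges whenever any singular value vanishes. In contrast, $\Pi$ is finite exactly when $\sum_ip_i\,\mathrm{rank}[X_i]\ge n$. The collapse to a log-determinant is thus caused by splitting both factors over rows, and keeping either factor full prevents it.

The next result shows when this agreement holds for the true penalties.

**Theorem 4.2.** *Let both factors be full. Fix $c\ge6$, take $c_1$ sufficiently large in terms of $c$, and take $c_2\ge4c_1+4$. Let $\lambda=D^{-c_1}$ and $\alpha=D^{-c_2}$, and assume $\psi_n\ge D^{-c}$. Put $\mathcal X=\{X:\|X\|\le D^c,\ z_n\ge D^{-c}\}$.*

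*(i) If $\theta\log^6D\to0$, then with high probability $g_{\rm BG}-g_{\rm GSM}=K+R_n+o(D)$ uniformly on $\mathcal X$.*

*(ii) Suppose instead that all components are scalars, $n/m\to\nu\in(0,1)$, and $\theta\ge\delta$ for a fixed $\delta>0$. Let $\boldsymbol x^*$ be a deterministic unit vector with at most $(m-n)/2$ nonzeros. With high probability, $\mathcal X$ contains two solutions of $\Phi\boldsymbol x=\Phi\boldsymbol x^*$ at which the values of $g_{\rm BG}-g_{\rm GSM}$ differ by at least $c_3m$, where $c_3=c_3(\nu,\delta)>0$.*

The proof of (ii) identifies a mechanism. At an $n$-sparse solution, $g_{\rm BG}-g_{\rm GSM}$ is essentially a constant plus the log-determinant of the Gram matrix of the normalized active columns. Relative to VB-GSM, VB-BG rewards collinear supports.

**Power-Law Designs:** The experiment in Wipf (2016) takes $\Psi\propto Z'\,\mathrm{diag}[k^{-\eta}]$, with $Z'$ an independent square Gaussian matrix. Its subsequent column normalization only rescales $\boldsymbol x$ and the negligible prior. With high probability, $\psi_n$ is polynomially bounded below and

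$$\psi_k=O\Big(k^{-2\eta}\Big/\sum_{l\le n}l^{-2\eta}\Big),\qquad\psi_1\asymp1\Big/\sum_{l\le n}l^{-2\eta}.$$

Let $n\asymp D$, and note that $\theta\le\sum_{k\le k_0}\psi_k+\rho/k_0$ for every $k_0$.

- If $0\le\eta<1/2$, taking $k_0=n^{3/4}$ and using $\rho\le\sqrt D$ gives $\theta=O(n^{-(1-2\eta)/4})$. Part (i) applies.
- If $\eta>1/2$, then $\theta\ge\psi_1^2$ is bounded away from zero. Part (ii) applies to sparse estimation.

The critical exponent is therefore $1/2$. This is consistent with the experiment, in which VB-BG begins to return more than $n$ nonzeros near $\eta=0.6$, although we do not derive that count.

## 5. DISCUSSION

For weakly correlated Gaussian designs with square components, the choice between scale mixtures and bilinear priors has no leading-order effect at low noise. What matters is whether at least one factor retains its posterior correlations. The penalty obtained by retaining them can also be evaluated cheaply: (12) requires the singular values of $X$ and a search over two scalars, with no large covariance matrices.

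Our results have limits. Only Proposition 2.1 covers non-Gaussian designs such as matrix completion. The formulas describe the objective and constrain its fixed points, but they do not count local minima or prove convergence of the updates. We leave open the boundary case $\eta=1/2$, as well as the form of the penalty beyond it.

## APPENDIX: PROOFS

Constants $C$ may depend on the fixed exponents in each statement. The matrix $G=\Phi^\top\Phi$ determines all penalties. For Gaussian designs, we may therefore take $\Psi=\mathrm{diag}[\sqrt{\psi_k}]$.

### A.1. Proof of Proposition 2.1

The difference $d(\Sigma_A,\Sigma_B)=\mathcal C-\mathcal C^\circ$ is bilinear.

**Lemma A.1.** *Let $S_0,T_0\succ0$ be block-diagonal. Suppose that $S\preceq S_0$ and $T\preceq T_0$, and that $\mathrm{vec}[UT_0^{1/2}]$ and $\mathrm{vec}[VS_0^{1/2}]$ have covariance at most $\lambda I$. Then $|d(\Sigma_A,\Sigma_B)|\le\chi D$.*

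*Proof.* By (6),

$$\|\mathcal A(X)\|_2^2-\|X\|_F^2=\langle\Delta,\Lambda^{1/2}X\otimes\Lambda^{1/2}X\rangle.$$

Since $\Lambda$ is scalar on each block,

$$\Lambda^{1/2}UV^\top=(UT_0^{1/2})(VT_0^{-1/2}\Lambda^{1/2})^\top=(US_0^{-1/2}\Lambda^{1/2})(VS_0^{1/2})^\top.$$

Use one expression in each slot of the Kronecker product. Independence then gives $\lambda d=\langle\Delta,M_1M_2^\top\rangle$, where

$$M_1=\mathrm E[UT_0^{1/2}\otimes US_0^{-1/2}\Lambda^{1/2}],\qquad M_2=\mathrm E[VT_0^{-1/2}\Lambda^{1/2}\otimes VS_0^{1/2}].$$

Each of these is a rearranged cross-covariance. For centered vectors, Cauchy–Schwarz gives $\|\mathrm E\,\xi\zeta^\top\|_F^2\le\|\mathrm{Cov}\,\xi\|\,\mathrm E\|\zeta\|_2^2$. Hence $\|M_1\|_F^2$ and $\|M_2\|_F^2$ are at most $\lambda\,\mathrm{tr}\,\Lambda=\lambda D$. It follows that $\|M_1M_2^\top\|_*\le\lambda D$, which proves the lemma. ∎

*Convexity.* Any two permitted covariance pairs are joined by a curve of permitted pairs

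$$\Sigma_A(t)=\Sigma_A^{1/2}e^{tP_A}\Sigma_A^{1/2},\qquad\Sigma_B(t)=\Sigma_B^{1/2}e^{tP_B}\Sigma_B^{1/2},\tag{16}$$

with $P_A,P_B$ symmetric. Diagonalizing them gives $\Sigma_A(t)=\sum_ke^{ta_k}u_ku_k^\top$, and similarly for $\Sigma_B(t)$. Along this curve, $\mathcal C$ is a nonnegative combination of exponentials plus an affine function. It is therefore convex, which proves the first claim.

*Bounds on minimizers.* The prior and log-determinant terms ensure that minimizers exist. At a minimizer, $\Sigma_A^{-1}$ is the matrix of the quadratic form in $U$ appearing in the cost, or its row-wise diagonal blocks. The same holds for $\Sigma_B$.

The prior then gives $\Sigma_A,\Sigma_B\preceq LI$. Hence $\|S\|,\|T\|\le L^2$, and in turn $\Sigma_A^{-1},\Sigma_B^{-1}\preceq3L^5I$. These bounds hold for both $\mathcal C$ and $\mathcal C^\circ$.

*Comparison.* Let $(\Sigma_A,\Sigma_B)$ minimize $\mathcal C^\circ$, with second moments $S_0,T_0$. Its two quadratic forms dominate $\|UT_0^{1/2}\|_F^2/\lambda$ and $\|VS_0^{1/2}\|_F^2/\lambda$, which are already row-wise. So Lemma A.1 applies to this pair and to every positive semidefinite pair below it. In particular, $\min\mathcal C\le\min\mathcal C^\circ+\chi D$.

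Now follow (16) from this pair to a minimizer of $\mathcal C$. The preceding bounds give $\|P_A\|,\|P_B\|\le\log(3L^6)\le8\log L$. At $t=0$ the derivative of $\mathcal C^\circ$ vanishes, so the derivative of $\mathcal C$ is

$$d(\Sigma_A^{1/2}P_A\Sigma_A^{1/2},\Sigma_B)+d(\Sigma_A,\Sigma_B^{1/2}P_B\Sigma_B^{1/2}).$$

Split $P_A$ and $P_B$ into positive and negative parts. Lemma A.1 bounds the absolute value of this derivative by $32\chi D\log L$. Convexity now gives

$$\min\mathcal C\ge\min\mathcal C^\circ-\chi D-32\chi D\log L.\qquad∎$$

### A.2. Random Matrix Estimates

For a fixed covariance of bounded norm, estimates like the next one are classical (e.g., Hachem et al., 2007). We need uniformity over covariances that depend on the design and have polynomially large norm.

**Lemma A.2.** *Fix $c$. Let $\mathcal W$ range over the operators $X\mapsto WW^\top X$ with $W$ shaped like $A$, and $X\mapsto XWW^\top$ with $W$ shaped like $B$, where $\|W\|\le D^c$. With high probability, uniformly in $\mathcal W$,*

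$$\log|I+\Phi\mathcal W\Phi^\top|=\inf_{0<w\le1}\{Q(w)+\log|I+w\mathcal W|\}+O(D^{3/4}\log^2D).$$

*Proof.* Let $\gamma$ list the eigenvalues of $\mathcal W$. Let $\ell$ be the infimum above, and put $\mathcal Z=\sum_ke^{R_k}e_k(\gamma)$.

*Step 1: $\log\mathcal Z=\ell+O(\log D)$.* The inequality $e^{R_k}\le e^{Q(w)}w^k$ gives $\log\mathcal Z\le\ell$.

For the converse, put $f_k=\log e_k(\gamma)$, and let $k$ maximize $R_k+f_k$. Both sequences are concave, with value $-\infty$ outside their supports. Optimality of $k$ implies that the intervals $[R_{k+1}-R_k,\,R_k-R_{k-1}]$ and $[f_{k-1}-f_k,\,f_k-f_{k+1}]$ share a real point, which we call $\log w$. This $k$ then maximizes both $R_k-k\log w$ and $f_k+k\log w$. Consequently,

$$\log\mathcal Z\ge Q(w)+\log|I+w\mathcal W|-\log(D+1)\ge\ell-\log(D+1).$$

In the last step, a value $w>1$ can be replaced by $1$.

*Step 2: reduction to a net.* With high probability $\|\Phi\|\le3\sqrt D$. Both sides of the lemma are then Lipschitz in $W$ with polynomial constants. Since $W$ has at most $D$ entries, it suffices to treat a deterministic net of $e^{CD\log D}$ operators.

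For each operator in the net, rotate the columns of $Z$ so that $\mathcal W$ is diagonal. Cauchy–Binet gives

$$|I+\Phi\mathcal W\Phi^\top|=\sum_{|I|=|J|}\psi_I\gamma_J\det(Z_{IJ})^2,\tag{17}$$

where $\psi_I$ and $\gamma_J$ denote products. There are at most $4^D$ terms. Replacing each squared $k\times k$ minor by $k!$ gives $\mathcal Z$.

*Step 3: upper bound.* A squared $k\times k$ minor is a product of independent chi-squared variables with $1,\dots,k$ degrees of freedom. Its $q$th moment is at most $(k!)^qe^{q^2(1+\log D)}$. Taking $q=\lceil\sqrt D\rceil$, it exceeds $k!\,e^{D^{3/4}}$ with probability at most $e^{CD\log D-D^{5/4}}$. A union bound over all minors and the net shows that (17) is at most $e^{D^{3/4}}\mathcal Z$.

*Step 4: lower bound.* Some minors are extremely small, so we repair them by deleting a few columns. Put $s=\lceil D^{3/4}\log D\rceil$ and $\tau=D^{-1/4}$.

In a $k\times k$ minor, the squared distances of the columns from the span of their predecessors are independent chi-squared variables with $k,\dots,1$ degrees of freedom. Delete the last $\min(s,k)$ columns. Also delete each remaining column whose squared distance is below $1-\tau$ times its mean.

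Each deletion of the second kind has probability at most $e^{-\tau^2s/4}$. The probability of at least $s$ such deletions is therefore at most $2^De^{-D\log^2D/4}$. By a union bound, at most $2s$ columns are deleted from every minor, for every operator in the net.

Deleting columns can only increase the other distances. The retained columns $J'$ thus have Gram determinant at least $k!(1-\tau)^DD^{-2s}$. By Cauchy–Binet, some $I'\subset I$ satisfies

$$\det(Z_{I'J'})^2\ge k!(1-\tau)^DD^{-4s}.$$

Moreover, $\psi_{I'}\ge\psi_I$ and $\gamma_{J'}\ge D^{-4cs}\gamma_J$. Each pair $(I',J')$ arises from at most $(D+1)^{4s}$ pairs $(I,J)$. Hence (17) is at least $e^{-CD^{3/4}\log^2D}\mathcal Z$. ∎

Let $G_{\rm row}$ retain the entries of $G$ that link positions in the same row of $X$, and set the others to zero. Define $G_{\rm col}$ likewise for columns.

**Lemma A.3.** *We have $\mathrm E\chi\le C\sqrt\theta\log^{3/2}D$. Also, $\mathrm E\|G_{\rm row}-I\|_*$ and $\mathrm E\|G_{\rm col}-I\|_*$ are at most $4\sqrt\theta D$.*

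*Proof.* Write $F_k=\sqrt{\psi_k}Z_k$ and $\tilde Z_k=\Lambda^{-1/2}Z_k$. Then

$$\Delta=\sum_k\psi_k\big(\tilde Z_k\otimes\tilde Z_k-\mathrm E[\tilde Z_k\otimes\tilde Z_k]\big).$$

Gaussian norm bounds give $\mathrm E\|\tilde Z_k\|^4\le C\log^2D$. The matrix Khintchine inequality (Tropp, 2015, Theorem 4.1.1) bounds the expected norm of a randomly signed sum of $d_1\times d_2$ matrices $M_k$ by $\big(2\log(d_1+d_2)\sum_k\|M_k\|^2\big)^{1/2}$. Symmetrization and $\sum_k\psi_k^2\le\theta$ now prove the first claim.

Each diagonal block of $G_{\rm row}-I$ or $G_{\rm col}-I$ has the form $\sum_k\psi_k(\xi_k\xi_k^\top-I)$, with independent $\xi_k\sim\mathcal N(0,I_r)$ and $r\le\rho$. Terms with $\psi_k>1/\rho$ contribute at most $2r\theta$ to the expected nuclear norm. By comparison with the Frobenius norm, the other terms contribute at most

$$\sqrt r\,\Big(r(r+1)\sum_{\psi_k\le1/\rho}\psi_k^2\Big)^{1/2}\le r\sqrt{2\theta}.$$

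The block sizes sum to $D$, and $\theta\le1$. ∎

### A.3. Proof of Proposition 3.1

By Proposition 2.1, Lemma A.3 and Markov's inequality, replacing $\mathcal C$ with $\mathcal C^\circ$ costs $o(\varepsilon D)$ with high probability.

Fix any $\Sigma_B$. Put $\Theta=T/\lambda+\Omega_A$, and let $\mathcal W(X)=XB\Theta^{-1}B^\top/\lambda$. This operator has polynomially bounded norm, uniformly in $\Sigma_B$. The terms involving $\Sigma_A$ are

$$\tfrac1\lambda\mathrm E\|\mathcal A(UB^\top)\|_2^2+\mathrm{tr}[S\Theta]-\log|\Sigma_A|.$$

If $\Sigma_A$ is full, their minimum equals its value at $B=0$ plus $\log|I+\Phi\mathcal W\Phi^\top|$. If $G$ is replaced by $w_AI$, the added term is instead $\log|I+w_A\mathcal W|$. By Lemma A.2, we may therefore replace the first term by

$$\tfrac{w_A}\lambda\mathrm{tr}[SB^\top B]+Q(w_A)$$

and minimize over $w_A$ as well.

If $\Sigma_A$ is row-wise, the added term is $\log|I+\mathcal W^{1/2}G_{\rm row}\mathcal W^{1/2}|$. Interpolate along $(1-t)I+tG_{\rm row}\succeq(1-t)I$. The derivative of this log-determinant has absolute value at most

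$$\|G_{\rm row}-I\|_*\,\frac{\|\mathcal W\|}{1+(1-t)\|\mathcal W\|}.$$

Replacing $G_{\rm row}$ by $I$ thus costs at most $\|G_{\rm row}-I\|_*\log(1+\|\mathcal W\|)$, which Lemma A.3 controls. This is the preceding replacement with $w_A=1$.

In both cases the error is $o(\varepsilon D)$, uniformly in $\Sigma_B$. Now exchange the order of minimization. Repeat the argument for $\Sigma_B$, with $\Sigma_A$ and $w_A$ fixed, using $G_{\rm col}$ and

$$\mathcal W(X)=\tfrac1\lambda A(S/\lambda+\Omega_B)^{-1}A^\top X.\qquad∎$$

### A.4. Proof of Proposition 3.2

Let $E$ be symmetric and block-diagonal, with $\|E\|\le1$. Let $\phi(t)$ and $\bar\phi(t)$ be the true and reduced minima in (10), evaluated at $(e^{tE}A,B)$. Proposition 3.1 with a larger exponent gives $|\phi-\bar\phi|\le\varepsilon D$ for $|t|\le1$.

By Proposition 2.1, the stationary covariances attain $\phi(0)$. With those covariances frozen, $\mathcal C$ depends on $A$ only through the quadratic form $f(A)=\mathrm E\|\mathcal A(AV^\top)\|_2^2/\lambda$. The prior gives $T\preceq\Lambda\Omega_B^{-1}$, so $f(E'A)\le N\|E'\|^2$ for every block-diagonal $E'$. Stationarity in $A$ gives $\nabla f(A)=2(YB-A\Omega_A)$. Therefore

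$$\phi(t)\le\phi(0)+2t\langle(YB-A\Omega_A)A^\top,E\rangle+CNt^2.$$

The reduced objective is convex when $A$ follows $e^{tE}A$, the covariances follow (16), and $\log w_A,\log w_B$ move linearly. This follows from the same sum-of-exponentials argument, together with convexity of $Q$ in $\log w$. At a reduced minimizer, directional derivatives in the minimized variables are nonnegative. Hence

$$\bar\phi(t)\ge\bar\phi(0)+\tfrac{2tw_B}\lambda\langle A\bar TA^\top,E\rangle.$$

Combine the two inequalities at $t=\pm\sqrt{\varepsilon D/N}$, and maximize over $E$. ∎

### A.5. Proof of Theorem 3.3

Define

$$K=\sum_i\Big[p_i^2(1-\log\lambda)+p_i\rho_i\log\rho_i+p_i\inf_{\beta>0}\{\alpha\beta-(\rho_i-p_i)\log\beta\}\Big],$$

and let $\mathcal G_w(A,B)=\alpha(\|A\|_F^2+\|B\|_F^2)+\min\mathcal C_w$. We first compare $\mathcal G_w$ with $K+H$.

Fischer's inequality and concavity give $\log|\Sigma_A|\le\sum_ip_i\log|S_i/p_i|$. Equality holds for independent rows with covariances $S_i/p_i$. The analogous statement holds for $\Sigma_B$, with $\rho_i$ in place of $p_i$. The problem thus separates over components, and we suppress the index $i$.

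*Lower bound.* Drop the nonnegative terms $\alpha(\|A\|_F^2+\mathrm{tr}\,S)$. The optimal $S$ is then $p\lambda(T+w_AB^\top B)^{-1}$. Put $M=T+B^\top B$ and $\Gamma=T^{-1/2}B^\top BT^{-1/2}$. The remaining cost is exactly

$$\begin{aligned}&p^2(1-\log\lambda)+p\rho\log\rho+\alpha\,\mathrm{tr}M-(\rho-p)\log|M|\\&\quad+\tfrac{w_B}\lambda\|AT^{1/2}\|_F^2+p\log|I+w_A\Gamma|+(\rho-p)\log|I+\Gamma|.\end{aligned}\tag{18}$$

The first line is at least this component's contribution to $K$.

For the second line, note that $AT^{1/2}\Gamma^{1/2}$ has the same singular values as $X=AB^\top$. If $\Gamma$ is invertible, von Neumann's trace inequality gives $\|AT^{1/2}\|_F^2\ge\sum_l\sigma_l^2/\gamma_l$, with the singular values and the eigenvalues $\gamma_l$ of $\Gamma$ in decreasing order. Summing over components gives $\mathcal G_w\ge K+H$. Singular $\Gamma$ follows by perturbing $B$, since $H$ is continuous in $X$.

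*Upper bound.* Take the minimizers $\gamma_l$ in (11), with $\gamma_l=0$ when $\sigma_l=0$, and clip them to $[D^{-1},D^{3c+1}]$. This increases $H$ by at most $2$ in total. With the thin SVD $X=O_1\mathrm{diag}[\sigma]O_2^\top$, set

$$\beta=\max\{1,(\rho-p)/\alpha\},\qquad b_l^2=\frac{\beta\gamma_l}{1+\gamma_l},$$

$$A=O_1\mathrm{diag}[\sigma_l/b_l],\qquad B=O_2\mathrm{diag}[b_l],\qquad T=\mathrm{diag}\Big[\frac\beta{1+\gamma_l}\Big].$$

Then $M=\beta I$ and $\Gamma=\mathrm{diag}[\gamma_l]$. The first line of (18) attains its infimum if $\rho>p$, and exceeds it by $\alpha p$ otherwise. Over all components, the dropped terms total at most $4\alpha D^{4c+3}=o(1)$. Hence $\mathcal G_w\le K+H+O(1)$ at a factorization with polynomially bounded norms.

*Conclusion.* Proposition 3.1 now gives the upper bound in (12). Taking $w_A=w_B=1$ shows in particular that $g_{\rm BG}(X)\le D^2$ for large $D$.

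Dropping all design terms gives $\min\mathcal C\ge-2c'D\log D$. Every near-optimal factorization must therefore have $\alpha(\|A\|_F^2+\|B\|_F^2)\le2D^2$. Proposition 3.1 applies to all such factorizations, and $\mathcal G_w\ge K+H$ gives the lower bound in (12).

For VB-GSM, cap the eigenvalues of each $\Gamma_i$ in (3) at $D^{2c+1}$. This cannot increase the log-determinant, and it increases the trace terms by at most $1$. The same is true with $G$ replaced by $wI$. Lemma A.2 therefore reduces (3), within $O(\varepsilon D)$, to

$$\inf_{w,\Gamma_i}\ Q(w)+\sum_i\Big(\mathrm{tr}[X_i^\top\Gamma_i^{-1}X_i]+\rho_i\log|I+w\Gamma_i/\lambda|\Big).$$

Von Neumann's inequality and rescaling by $w/\lambda$ give (13). ∎

### A.6. Proofs of Corollary 3.4 and Proposition 4.1

For square components, substituting $\gamma\to\gamma/w_A$ in (11) gives $H=\sum_lh(w_Aw_Bz_l/\lambda)$. This settles $j=1$.

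For $j=2$, convexity of $Q$ in $\log w$ gives

$$\min_{w_Aw_B=w}\{Q(w_A)+Q(w_B)\}=2Q(\sqrt w)=\max_k(2R_k-k\log w).$$

For $j=0$, the maximum in (15) is $-D\log w$. By (14), the infimum then occurs at $w=1$, as required. The ordering follows because each free weight may be set to $1$. This proves the corollary.

For the proposition, put $f(w)=-n\log w+\sum_lh(wz_l/\lambda)$, so that $\inf_{w>0}f=\Pi(X)-n\log\lambda$. Choosing $k=n$ in (15) gives the lower bound.

For the upper bound, observe that $e^{R_n-R_{n-1}}=n/\sum_k\psi_k^{-1}\ge\psi_n$. By concavity, $k=n$ is optimal in (15) for both $j=1$ and $j=2$ whenever $w\le\psi_n^2$. Also, (14) gives $wf'(w)\ge-n\lambda/(wz_n)$. Integrating from $\psi_n^2$ to infinity shows that restricting $f$ to $w\le\psi_n^2$ raises its infimum by at most $n\lambda/(\psi_n^2z_n)$. ∎

### A.7. Proof of Theorem 4.2

Part (i) follows from Corollary 3.4 and Proposition 4.1 once $c_1\ge3c+1$.

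For part (ii), let $\boldsymbol x$ have support $J$, with $|J|=n$ and $\Phi_J$ invertible. Define

$$\ell_1=n+\log|G_{JJ}|+\sum_{i\in J}\log(x_i^2/\lambda),$$

$$\ell_2=\ell_1+m(1-\log\lambda)+\log|G_{JJ}|+\sum_{i\notin J}\log G_{ii}.$$

*Lower bounds.* In (3), drop the identity and the terms outside $J$, and then minimize each variance. This gives $g_{\rm GSM}(\boldsymbol x)\ge\ell_1$.

For VB-BG, let $\boldsymbol a\odot\boldsymbol b=\boldsymbol x$. Order the coordinates so that those with $b_i=0$ come first, then $J$, and then the rest, where necessarily $a_i=0$. Take triangular factorizations

$$\Sigma_A=\sum_ku_ku_k^\top,\qquad\Sigma_B=\sum_kv_kv_k^\top,$$

with $u_k$ supported on indices at most $k$, and $v_k$ on indices at least $k$.

The design terms of (5) expand into sums of squares. Discard the priors, and retain only

$$\sum_{k\in J}\|\Phi(u_k\odot\boldsymbol b)\|_2^2+\sum_{k\in J}\|\Phi(\boldsymbol a\odot v_k)\|_2^2+\sum_{k\notin J}\|\Phi(u_k\odot v_k)\|_2^2.$$

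The vectors in the first two sums are supported on $J$ and form triangular matrices there. Each term of the third sum equals $G_{kk}u_{kk}^2v_{kk}^2$. After dividing by $\lambda$, apply $\|M\|_F^2\ge n+\log\det(M)^2$ to each of the first two sums, and $t\ge1+\log t$ to each remaining term. The covariance determinants cancel, leaving $g_{\rm BG}(\boldsymbol x)\ge\ell_2$.

*Upper bounds.* Suppose that $\|G\|$, $\|G_{JJ}^{-1}\|$, all $G_{ii}^{-1}$, and all $|x_i|^{\pm1}$ for $i\in J$ are at most $m^{C(c)}$.

In (3), take variances $x_i^2$ on $J$ and let the others tend to zero. For VB-BG, take $\boldsymbol a=\boldsymbol x$ and $\boldsymbol b=\boldsymbol 1_J$. On $J$, use the covariances

$$\lambda G_{JJ}^{-1}\qquad\text{and}\qquad\lambda\big(\mathrm{diag}[\boldsymbol x_J]\,G_{JJ}\,\mathrm{diag}[\boldsymbol x_J]\big)^{-1}.$$

Outside $J$, let both factors have independent coordinates with variances $\sqrt{\lambda/G_{ii}}$. Substitution shows that both lower bounds are attained within $(\lambda+\alpha)m^{C'(c)}$, which is $o(1)$ for large $c_1$. Thus

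$$g_{\rm BG}(\boldsymbol x)-g_{\rm GSM}(\boldsymbol x)=m(1-\log\lambda)+\log|G_{JJ}|+\sum_{i\notin J}\log G_{ii}+o(1).\tag{19}$$

*Choice of supports.* Note that $\psi_1\ge\theta\ge\delta$. Fix a set $J$ of $n$ indices outside the support of $\boldsymbol x^*$. At least $(m-n)/2$ further indices lie outside that support.

For a sufficiently small $c_3(\nu,\delta)$, with high probability $k=\lceil c_3m\rceil\le n$ of these further indices satisfy $Z_{1i}^2\ge e^2/\delta$. They therefore have $\log G_{ii}\ge2$. Form $J'$ by substituting the first $k$ of them for $k$ fixed indices of $J$. For the removed indices, Chebyshev's inequality gives $\sum\log G_{ii}\le\sum(G_{ii}-1)=o(m)$. Hence

$$\sum_{i\in J'}\log G_{ii}-\sum_{i\in J}\log G_{ii}\ge2k-o(m).\tag{20}$$

The selection uses only the first row of $Z$. For either support, the first row of the resulting square submatrix has norm in $[1,m]$ with high probability, and its other rows remain independent Gaussians. By rotation invariance, its singular values are distributed as those of a square Gaussian matrix whose first row is rescaled to that norm. So with high probability its least singular value is at least $m^{-2}$, and its log squared determinant is $\log n!+o(m)$. In particular,

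$$\log|G_{JJ}|-\log|G_{J'J'}|=o(m).\tag{21}$$

Finally, $Z\boldsymbol x^*$ is a standard Gaussian vector independent of both submatrices. Conditionally on them, the solutions $Z_J^{-1}Z\boldsymbol x^*$ and $Z_{J'}^{-1}Z\boldsymbol x^*$ have Gaussian coordinates. With high probability their standard deviations lie between $1/(3\sqrt m)$ and $m^2$, and all their magnitudes lie in $[m^{-3},m^3]$.

Both solutions therefore belong to $\mathcal X$. Since $\psi_n\ge m^{-c}$, they also satisfy the conditions for (19). Subtracting the two instances of (19) and using (20) and (21) completes the proof. ∎
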